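\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}_{\delta}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tth}{\tilde{\theta}}
\newcommand{\N}[1]{\lVert #1\rVert_{L^2}}

\title{Temporal Difference Learning with Error-Feedback:\\ A Short Proof by Looking Ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mitra, Pappas, and Hassani showed that temporal difference (TD) learning along a Markov trajectory tolerates any contractive compression of its updates, provided that the compression error is fed back. Their proof conditions one mixing time $\tau$ into the past, and then has to control the resulting delays. We give a short, self-contained proof without delays. We add to their Lyapunov function the first-order effect of the next $\tau$ samples, all evaluated at the current perturbed iterate. Four elementary inequalities show that the new function contracts, up to noise, at every step from time zero. This proves their main theorem with explicit constants and removes a factor of $\tau$ from its transient time. The same proof covers their nonlinear theorem. Reusing the four inequalities gives their multi-agent linear speedup, now also for the iterate that the server actually holds.
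\end{abstract}

\section{Introduction}
Error-feedback~\cite{seide} allows an iterative algorithm to work with heavily compressed updates: whatever the compressor discards is stored and added to the next update. For stochastic gradient descent with independent samples, the analysis comes down to a one-step recursion~\cite{stich18,stich19}. Temporal difference (TD) learning~\cite{sutton} is harder to treat, because its samples come from one Markov trajectory and are correlated with the iterate. Mitra, Pappas, and Hassani~\cite{MPH} proved that error-feedback succeeds here too. With step-size $\alpha$, mixing time $\tau$, and compression factor $\delta$, the limiting mean-square error is of order $\alpha(\tau+\delta)$, and no projection is required. This paper addresses the following question: \textit{Does their theorem also follow from a one-step recursion?}

\textbf{Motivation.} The proof in~\cite[Appendix D]{MPH} begins with one-step bounds on the iterate and the memory. Markovian sampling then calls for four further stages: a bound on the movement of the iterate over $\tau$ steps, a four-term decomposition of the sampling bias, a lemma from~\cite{FAJ} on recursions with a delayed maximum, and a separate estimate for the first $\tau$ steps. All four arise from comparing the present iterate with an earlier one. We avoid them by pairing the present iterate with later samples.

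\subsection{Our Contributions}
\begin{enumerate}
\item \textbf{A Short Proof of the Main Theorem.} Theorem~\ref{thm:td} implies~\cite[Theorem 1]{MPH} under the same hypotheses. It also improves the rate of the transient by a factor of $\tau$. The proof, in Appendix~\ref{app:main}, adds up four inequalities and unrolls a scalar recursion. The basic properties of TD learning that it uses are verified in Appendix~\ref{app:prelim}.

\item \textbf{Nonlinear Stochastic Approximation.} Linearity plays no role in the argument, so it proves~\cite[Theorem 2]{MPH} at the same time (Theorem~\ref{thm:sa}).

\item \textbf{Linear Speedup for the Server's Iterate.} Theorem~\ref{thm:ma} implies the multi-agent bound of~\cite[Theorem 3]{MPH}. That bound concerns a perturbed iterate, which the server can form only by collecting the agents' memories. Ours holds for the unperturbed iterate as well, as anticipated in~\cite[Remark 2]{MPH}.
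\end{enumerate}

\textbf{Scope.} The algorithms and the original theorems are due to~\cite{MPH}, and correcting a Lyapunov function for correlated noise is a classical idea. Our contribution is a particular correction, with a finite window and no centering, and the proof that results from it.

\subsection{Related Work}
\label{sec:related}
$\bullet$ \textbf{Conditioning on the Past.} Finite-time bounds for Markovian TD learning were obtained with a projection in~\cite{bhandari} and without one in~\cite{srikant}; see~\cite{chen26} for a recent account of the conditioning method. The simplest version without projection that we know is the induction of Mitra~\cite{mitra24}, which was applied to delayed updates in~\cite{adibi}. It retains the initial estimate, the $\tau$-step movement bound, and the four-term decomposition. The theorem in~\cite{mitra24} does not cover compression, and its limiting error bound depends on the initial error. We know of no earlier proof of~\cite[Theorem 1]{MPH} besides the original.

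$\bullet$ \textbf{Corrected Lyapunov Functions.} Our argument is an instance of Kushner's perturbed Lyapunov function method~\cite{kushner}, and is close to the Poisson equation method~\cite{BMP}. Haque and Maguluri~\cite{haque} use the latter to obtain finite-time bounds without compression. Those bounds depend on the size of the Poisson solution, which the mixing time of~\cite{MPH} does not control (Remark~\ref{rem:poisson}). The idea of pairing an iterate with the sample $\tau$ steps later appears in Duchi, Agarwal, Johansson, and Jordan~\cite{duchi}, for convex optimization on a compact set. Wang, Li, and Giannakis~\cite{wang} look ahead in a different way, by summing a Lyapunov function over future iterates.

$\bullet$ \textbf{Compression and Multi-Agent Learning.} We use the perturbed iterate of~\cite{mania,stich18} and the usual recursion for the memory~\cite{stich18,stich19}. From~\cite{MPH} we take the uncorrected function $\psi_t$ below, and the idea of estimating the multi-agent variance at the fixed point. Linear speedups under Markovian sampling were established for other algorithms in~\cite{khodadadian,dalfabbro}, and adaptive quantization for TD learning is studied in~\cite{maity}.

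\section{Model and Problem Setup}
\label{sec:model}
Fix a policy in a finite Markov decision process with discount factor $\gamma\in(0,1)$. It induces a Markov chain $\{s_t\}$ with transition matrix $P$ and rewards satisfying $|R(s)|\le\bar r$. The distribution of $s_0$ is arbitrary. Throughout, $\|\cdot\|$ is the Euclidean norm, and $O(\cdot)$ hides only universal constants.

\textbf{Linear Function Approximation.} The value of a state $s$ is approximated by $\langle\phi(s),\theta\rangle$, where $\theta\in\R^K$ and $\|\phi(s)\|\le1$. The matrix with rows $\phi(s)^\top$ has full column rank. The sample $X_t=(s_t,s_{t+1},R(s_t))$ determines the \texttt{TD}(0) direction
\[
g_t(\theta)=g(X_t,\theta)\triangleq\big(R(s_t)+\gamma\langle\phi(s_{t+1}),\theta\rangle-\langle\phi(s_t),\theta\rangle\big)\phi(s_t).
\]

\textbf{The \texttt{EF-TD} Algorithm.} A compressor with factor $\delta\ge1$ is a map $\Q:\R^K\to\R^K$ such that
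\begin{equation}
\|v-\Q(v)\|^2\le(1-1/\delta)\|v\|^2\qquad\text{for all }v\in\R^K.
\label{eq:Q}
\end{equation}
For example, keeping the $k$ coordinates of largest magnitude gives $\delta=K/k$. The algorithm of~\cite{MPH} starts from a fixed $\theta_0$ and $e_{-1}=0$, and runs with step-size $\alpha\in(0,1)$:
\begin{equation}
h_t=\Q\big(e_{t-1}+g_t(\theta_t)\big),\qquad
\theta_{t+1}=\theta_t+\alpha h_t,\qquad
e_t=e_{t-1}+g_t(\theta_t)-h_t.
\label{eq:alg}
\end{equation}

\section{Convergence of \texttt{EF-TD} under Markovian Sampling}
We adopt the hypothesis and the notion of mixing time used in~\cite{MPH}.

\begin{assumption}
\label{ass:chain}
The chain $\{s_t\}$ is irreducible and aperiodic.
\end{assumption}

Let $\pi$ be its stationary distribution, and let $\bar g(\theta)$ be the mean of $g_t(\theta)$ when $s_t\sim\pi$. Let $\omega>0$ be the least eigenvalue of $\sum_s\pi(s)\phi(s)\phi(s)^\top$. The TD fixed point $\theta^*$ is the unique zero of $\bar g$. Set
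\[
\beta\triangleq\omega(1-\gamma),\qquad
\sigma\triangleq\max\{1,\bar r,\|\theta^*\|\},\qquad
d_t\triangleq\|\theta_t-\theta^*\|.
\]

\begin{definition}
\label{def:mix}
The mixing time $\tau_\epsilon$ is the least integer $t\ge1$ such that
\[
\big\|\E[g(X_k,\theta)\mid X_0]-\bar g(\theta)\big\|\le\epsilon(\|\theta\|+1)
\quad\text{for all }k\ge t,\ \theta\in\R^K,\text{ and }X_0.
\]
\end{definition}

From now on, $\tau$ is any integer with $\tau\ge\tau_\alpha$. This covers both of the choices $\tau_\alpha$ and $\tau_{\alpha^2}$ that appear in~\cite{MPH}. All our results use the step-size condition
\begin{equation}
\alpha\le\frac{\beta}{240(\tau+\delta)}.
\label{eq:step}
\end{equation}

\begin{theorem}
\label{thm:td}
Under Assumption~\ref{ass:chain} and condition~\eqref{eq:step}, \texttt{EF-TD} satisfies, for every $T\ge0$,
\begin{equation}
\E[d_T^2]\le3(1-\alpha\beta)^T d_0^2+\frac{720\,\alpha(\tau+\delta)\sigma^2}{\beta}.
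\label{eq:main}
\end{equation}
\end{theorem}

Appendix~\ref{app:main} contains the proof.

\textbf{Discussion.} Theorem 1 of~\cite{MPH} asserts that there are universal constants $c,C\ge1$ such that, for $\alpha\le\beta/(c\max\{\delta,\tau\})$ and $T\ge\tau$,
\[
\E[d_T^2]\le O(d_0^2+\sigma^2)\Big(1-\frac{\alpha\beta}{C\tau}\Big)^{T-\tau}+O\Big(\frac{\alpha(\tau+\delta)\sigma^2}{\beta}\Big).
\]
This follows from~\eqref{eq:main} with $c=480$ and $C=1$. In~\eqref{eq:main}, the initial error decays on the time scale $1/(\alpha\beta)$ instead of $\tau/(\alpha\beta)$.

\section{Nonlinear Stochastic Approximation with Error-Feedback}
Now let $\{X_t\}$ be any finite, irreducible, aperiodic Markov chain, and let $g_t(\theta)=g(X_t,\theta)$ be a possibly nonlinear map with stationary mean $\bar g$. Definition~\ref{def:mix} is unchanged, while $\theta^*$, $\beta$, and $\sigma$ come from the following assumption.

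\begin{assumption}
\label{ass:sa}
There are a zero $\theta^*$ of $\bar g$ and constants $\beta>0$ and $\sigma\ge\max\{1,\|\theta^*\|\}$ such that, for all $X,\theta,\theta'$,
\begin{gather*}
\|g(X,\theta)-g(X,\theta')\|\le2\|\theta-\theta'\|,\qquad
\|g(X,\theta)\|\le2(\|\theta\|+\sigma),\\
\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\beta\|\theta-\theta^*\|^2.
\end{gather*}
\end{assumption}

\begin{theorem}
\label{thm:sa}
Under Assumption~\ref{ass:sa} and condition~\eqref{eq:step}, the recursion~\eqref{eq:alg} satisfies~\eqref{eq:main} for every $T\ge0$.
\end{theorem}

\textbf{Discussion.} This implies~\cite[Theorem 2]{MPH}, whose condition $\alpha\le\min\{\beta,1/\beta\}/(c\max\{\delta,\tau\})$ gives~\eqref{eq:step} when $c=480$.

\begin{remark}
The convention $\sigma\ge\|\theta^*\|$ is introduced in~\cite{MPH} for TD learning and carried into the nonlinear case through the proof. It cannot be dropped. Take $\delta=1$, $\beta\le1$, and $g(X,\theta)=1-\beta\theta+X\theta$, with independent uniform signs $X_t$. The other conditions hold with $\sigma=\tau=1$. Starting from $\theta_0=\theta^*=1/\beta$, we get $\E[d_{t+1}^2]=((1-\alpha\beta)^2+\alpha^2)\E[d_t^2]+\alpha^2/\beta^2$, so the limiting error is at least $\alpha/(2\beta^3)$.
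\end{remark}

\section{Multi-Agent TD Learning with Compressed Communication}
Return to the TD setting, and let $M$ agents observe independent trajectories $\{X_{i,t}\}$ of the same chain. Write $g_{i,t}(\theta)=g(X_{i,t},\theta)$. In the multi-agent algorithm of~\cite{MPH}, agent $i$ starts with $e_{i,-1}=0$ and sends only $h_{i,t}$ to a server:
\[
h_{i,t}=\Q\big(e_{i,t-1}+g_{i,t}(\theta_t)\big),\quad
e_{i,t}=e_{i,t-1}+g_{i,t}(\theta_t)-h_{i,t},\quad
\theta_{t+1}=\theta_t+\frac{\alpha}{M}\sum_{i=1}^M h_{i,t}.
\]
Put $\tth_t=\theta_t+\frac{\alpha}{M}\sum_i e_{i,t-1}$ and $\tilde d_t=\|\tth_t-\theta^*\|$.

\begin{theorem}
\label{thm:ma}
Under Assumption~\ref{ass:chain} and condition~\eqref{eq:step}, for every $T\ge\tau$,
\[
\max\big\{\E[d_T^2],\E[\tilde d_T^2]\big\}\le
O(d_0^2+\sigma^2)\Big(1-\frac{\alpha\beta}{2}\Big)^{T-\tau}
+O\Big(\frac{\alpha\tau\sigma^2}{\beta M}\Big)
+O\Big(\frac{\alpha^2\delta^2\sigma^2}{\beta^2}\Big).
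\]
\end{theorem}

Appendix~\ref{app:ma} contains the proof.

\textbf{Discussion.} The middle term is the linear speedup of~\cite[Theorem 3]{MPH}. That theorem bounds only $\E[\tilde d_T^2]$, has the slower transient, and has $\delta\max\{\delta,\tau\}$ in place of $\delta^2$. It therefore follows from Theorem~\ref{thm:ma}.

\section{Overview of the Proof Technique}
\label{sec:overview}
Take one agent and $\theta^*=0$. The perturbed iterate $\tth_t=\theta_t+\alpha e_{t-1}$ satisfies $\tth_{t+1}=\tth_t+\alpha g_t(\theta_t)$. The difficult term in the increment of $\psi_t=\E[\|\tth_t\|^2+\alpha^2\|e_{t-1}\|^2]$ is $2\alpha f_t(\tth_t)$, where
\[
f_k(Z)\triangleq\E\langle Z,g_k(Z)\rangle.
\]
We cannot apply mixing to $f_t(\tth_t)$, since $X_t$ is correlated with $\tth_t$. We can apply it directly to $f_{t+\tau}(\tth_t)$. To exchange one for the other, we use
\[
\boxed{\ \Psi_t\triangleq\psi_t+2\alpha\sum_{k=t}^{t+\tau-1}f_k(\tth_t).\ }
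\]
When $t$ increases by one, the term $f_t(\tth_t)$ leaves the sum and cancels the difficult term. The term $f_{t+\tau}(\tth_t)$ enters and supplies the contraction. It remains to replace $\tth_t$ by $\tth_{t+1}$ in the $\tau$ summands, at a total cost of order $\alpha^2\tau(\psi_t+\sigma^2)$.

Only consecutive iterates are ever compared, so there is no $\tau$-step movement to bound and no delayed recursion to solve. Moreover, $\Psi_0$ is well defined, so the first $\tau$ steps need no separate treatment. The future samples appear only in the analysis.

\begin{remark}
\label{rem:poisson}
The finite window is what lets us use Definition~\ref{def:mix} as it stands. Let $X_t\in\{-1,1\}$ change sign with probability $p\in(0,1)$, and let $g(X,\theta)=-\theta+\alpha^2X$. Then $\tau_\alpha=\tau_{\alpha^2}=1$ for every $p$. The Poisson solution $\sum_{k\ge0}(\E[g_k(\theta)\mid X_0]-\bar g(\theta))=\alpha^2X_0/(2p)$, however, is unbounded as $p\to0$.
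\end{remark}

\section{Conclusion}
A correction involving the next $\tau$ samples reduces the main theorem of~\cite{MPH} to a one-step recursion, and the same estimates give its nonlinear and multi-agent extensions. The single-agent proof uses the temporal structure of the data only once, through~\eqref{P3} below. It therefore also applies to non-Markovian data that satisfy that inequality.

\appendix

\section{Preliminary Facts}
\label{app:prelim}
Let $\F_t$ be the $\sigma$-field generated by $X_0,\dots,X_t$. Every random vector below takes finitely many values, so all expectations exist. The following facts are standard~\cite{TVR,bhandari}.

\begin{lemma}[\textbf{Basic Properties}]
\label{lem:basic}
In the setting of either Theorem~\ref{thm:td} or Theorem~\ref{thm:sa}, we have $\beta\le2$. Moreover, for all $t\ge0$, all $\theta,\theta'\in\R^K$, and every $\F_t$-measurable $Z$,
\begin{gather}
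\|g_t(\theta)-g_t(\theta')\|\le2\|\theta-\theta'\|,\qquad \|g_t(\theta^*)\|\le4\sigma,\tag{P1}\label{P1}\\
\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\beta\|\theta-\theta^*\|^2,\tag{P2}\label{P2}\\
\big\|\E[g_{t+\tau}(Z)\mid\F_t]-\bar g(Z)\big\|\le\alpha(\|Z-\theta^*\|+2\sigma).\tag{P3}\label{P3}
\end{gather}
\end{lemma}

\begin{proof}
Under Assumption~\ref{ass:sa}, \eqref{P1} and~\eqref{P2} are immediate. For TD learning, $g_t$ is affine, its linear part has norm at most $1+\gamma$, and $\|g_t(0)\|\le\bar r$. This gives~\eqref{P1}. Let $A$ be the linear part of $\bar g$. For $u\in\R^K$, put $y=\langle\phi(s),u\rangle$ and $y'=\langle\phi(s'),u\rangle$, where $s\sim\pi$ and $s'\sim P(s,\cdot)$. Since $y$ and $y'$ have the same law,
\[
\langle u,Au\rangle=\gamma\E[yy']-\E[y^2]\le-(1-\gamma)\E[y^2]\le-\beta\|u\|^2.
\]
Thus $A$ is invertible, $\bar g$ has a unique zero, and~\eqref{P2} holds.

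In both settings, $\bar g$ is $2$-Lipschitz and vanishes at $\theta^*$, so~\eqref{P2} forces $\beta\le2$. Finally, \eqref{P3} follows from the Markov property, Definition~\ref{def:mix}, and $\|Z\|+1\le\|Z-\theta^*\|+2\sigma$.
\end{proof}

Replacing $\theta_t$ by $\theta_t-\theta^*$ and $g(X,\cdot)$ by $g(X,\theta^*+\cdot)$, with $\sigma$ and $\tau$ unchanged, preserves the algorithms and \eqref{P1}--\eqref{P3}. \emph{We therefore assume from now on that $\theta^*=0$.} We also record that~\eqref{eq:step} and $\beta\le2$ imply
\begin{equation}
\alpha(\tau+\delta)\le\frac1{120},\qquad \alpha\beta\le\frac1{4\delta}.
\label{eq:small}
\end{equation}

\section{Single-Agent Analysis: Proof of Theorems~\ref{thm:td} and~\ref{thm:sa}}
\label{app:main}
Write $\N{Z}=(\E\|Z\|^2)^{1/2}$ and $f_k(Z)=\E\langle Z,g_k(Z)\rangle$. By~\eqref{eq:alg}, the perturbed iterate $\tth_t=\theta_t+\alpha e_{t-1}$ satisfies
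\begin{equation}
\tth_{t+1}=\tth_t+\alpha g_t(\theta_t).
\label{eq:pert}
\end{equation}
Define
\[
a_t\triangleq\N{\tth_t},\qquad b_t\triangleq\alpha\N{e_{t-1}},\qquad G_t\triangleq2a_t+2b_t+4\sigma.
\]
Since $\N{\theta_t-\tth_t}\le b_t$, property~\eqref{P1} gives
\begin{equation}
\max\big\{\N{g_k(\theta_t)},\ \N{g_k(\tth_t)},\ 2a_t\big\}\le G_t\qquad\text{for all }k\ge t.
\label{eq:G}
\end{equation}

\begin{lemma}[\textbf{Four One-Step Inequalities}]
\label{lem:four}
For all $k\ge t\ge0$,
\begin{align}
a_{t+1}^2&\le a_t^2+2\alpha f_t(\tth_t)+4\alpha a_tb_t+\alpha^2G_t^2,\tag{a}\label{A}\\
b_{t+1}^2&\le(1-1/\delta)(b_t+\alpha G_t)^2,\tag{b}\label{B}\\
f_k(\tth_{t+1})&\le f_k(\tth_t)+3\alpha G_t^2,\tag{c}\label{C}\\
f_{t+\tau}(\tth_t)&\le-\beta a_t^2+\alpha a_tG_t/2.\tag{d}\label{D}
\end{align}
\end{lemma}

\begin{proof}
For~\eqref{A}, square~\eqref{eq:pert} and use $\E\langle\tth_t,g_t(\theta_t)-g_t(\tth_t)\rangle\le2a_tb_t$. For~\eqref{B}, apply~\eqref{eq:Q} to $v=e_{t-1}+g_t(\theta_t)$. For~\eqref{C}, use $\N{\tth_{t+1}-\tth_t}\le\alpha G_t$ and $\alpha\le1/2$:
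\begin{align*}
f_k(\tth_{t+1})-f_k(\tth_t)
&=\E\langle\tth_{t+1}-\tth_t,g_k(\tth_t)\rangle+\E\langle\tth_{t+1},g_k(\tth_{t+1})-g_k(\tth_t)\rangle\\
&\le\alpha G_t^2+2\alpha G_t(a_t+\alpha G_t)\le3\alpha G_t^2.
\end{align*}
For~\eqref{D}, note that $\tth_t$ is $\F_t$-measurable. Conditioning on $\F_t$ and using~\eqref{P2} and~\eqref{P3} gives $f_{t+\tau}(\tth_t)\le-\beta a_t^2+\alpha a_t(a_t+2\sigma)$, and $a_t+2\sigma\le G_t/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorems~\ref{thm:td} and~\ref{thm:sa}}]
Let $\rho=1-\alpha\beta$ and $\kappa=240\alpha(\tau+\delta)/\beta\le1$, and set
\[
\psi_t=a_t^2+b_t^2,\qquad U_t=2\alpha\sum_{k=t}^{t+\tau-1}f_k(\tth_t),\qquad \Psi_t=\psi_t+U_t.
\]
By Cauchy--Schwarz, $G_t^2\le24(\psi_t+\sigma^2)$ and $|f_k(\tth_t)|\le a_tG_t\le G_t^2/2$. Since $24\alpha\tau\le\kappa/5$,
\begin{equation}
|U_t|\le\alpha\tau G_t^2\le\tfrac15(\psi_t+\kappa\sigma^2).
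\label{eq:U}
\end{equation}

\textbf{Step 1: A recursion for $\Psi_t$.} Summing~\eqref{C} over $k=t+1,\dots,t+\tau$ gives
\begin{equation}
U_{t+1}\le U_t-2\alpha f_t(\tth_t)+2\alpha f_{t+\tau}(\tth_t)+6\alpha^2\tau G_t^2.
\label{eq:slide}
\end{equation}
Add~\eqref{A}, \eqref{B}, and~\eqref{eq:slide}. The terms in $f_t(\tth_t)$ cancel. Using~\eqref{D} and $2a_t\le G_t$, we obtain
\begin{align*}
\Psi_{t+1}-\Psi_t
&\le-2\alpha\beta a_t^2-b_t^2/\delta+4\alpha b_tG_t+(6\tau+3)\alpha^2G_t^2\\
&\le-2\alpha\beta\psi_t+(6\tau+8\delta+3)\alpha^2G_t^2.
\end{align*}
The second line uses $4\alpha b_tG_t\le b_t^2/(2\delta)+8\delta\alpha^2G_t^2$ and $1/(2\delta)\ge2\alpha\beta$. By~\eqref{eq:U} and $\beta\le2$, we also have $\alpha\beta\Psi_t\le\alpha\beta\psi_t+2\tau\alpha^2G_t^2$. Adding this inequality yields
\begin{equation}
\begin{aligned}
\Psi_{t+1}-\rho\Psi_t
&\le-\alpha\beta\psi_t+10(\tau+\delta)\alpha^2G_t^2\\
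&\le-\alpha\beta\psi_t+\alpha\beta\kappa(\psi_t+\sigma^2)\ \le\ (1-\rho)\kappa\sigma^2.
\end{aligned}
\label{eq:rec}
\end{equation}

\textbf{Step 2: Unrolling.} From~\eqref{eq:rec}, $\Psi_T\le\rho^T\Psi_0+(1-\rho^T)\kappa\sigma^2$. From~\eqref{eq:U} and $\psi_0=d_0^2$, we have $\Psi_0\le\frac65d_0^2+\frac15\kappa\sigma^2$ and $\Psi_T\ge\frac45\psi_T-\frac15\kappa\sigma^2$. Hence
\begin{equation}
\psi_T\le\tfrac32\big(\rho^Td_0^2+\kappa\sigma^2\big).
\label{eq:psi}
\end{equation}
Since $\E[d_T^2]\le(a_T+b_T)^2\le2\psi_T$, this proves~\eqref{eq:main}.
\end{proof}

\section{Multi-Agent Analysis: Proof of Theorem~\ref{thm:ma}}
\label{app:ma}
Keep the notation of Appendix~\ref{app:main}, now with
\[
g_t=\frac1M\sum_{i=1}^Mg_{i,t},\qquad
\tth_t=\theta_t+\frac{\alpha}{M}\sum_{i=1}^Me_{i,t-1},\qquad
b_t=\alpha\max_i\N{e_{i,t-1}},
\]
and with $\F_t$ generated by the samples of all agents up to time $t$. Because the trajectories are independent, each is Markov with respect to this filtration. Thus \eqref{P1}--\eqref{P3} hold for each agent and for the average. Equation~\eqref{eq:pert} and the bound $\N{\theta_t-\tth_t}\le b_t$ remain true. Inequality~\eqref{B} follows by applying~\eqref{eq:Q} to each agent, since $\N{g_{i,t}(\theta_t)}\le G_t$. Consequently, everything in Appendix~\ref{app:main} remains valid, including~\eqref{eq:psi}.

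\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ma}}]
Put
\[
q=1-\frac{\alpha\beta}{2},\qquad
\Gamma_t=(\rho^td_0^2+\sigma^2)^{1/2},\qquad
\mathcal E=\frac{\alpha\tau\sigma^2}{\beta M}+\frac{\alpha^2\delta^2\sigma^2}{\beta^2}.
\]

\textbf{Step 1: Bounding the memory.} By~\eqref{eq:psi}, $G_t^2\le24(\psi_t+\sigma^2)\le60\Gamma_t^2$, so $G_t\le8\Gamma_t$. Taking square roots in~\eqref{B} gives $b_{t+1}\le(1-\frac1{2\delta})b_t+8\alpha\Gamma_t$. Also, $b_0=0$, and $\Gamma_{t+1}\ge\rho\Gamma_t\ge(1-\frac1{4\delta})\Gamma_t$ by~\eqref{eq:small}. Induction therefore gives
\begin{equation}
b_t\le32\alpha\delta\Gamma_t\qquad\text{for all }t\ge0.
\label{eq:b}
\end{equation}

\textbf{Step 2: Reducing the variance.} Let $k\ge\tau$. The vectors $g_{i,k}(0)$ are independent and have norm at most $4\sigma$. By~\eqref{P3} and $\bar g(0)=0$, their means have norm at most $2\alpha\sigma$. Hence
\[
\N{g_k(0)}^2\le\nu^2\triangleq\frac{16\sigma^2}{M}+4\alpha^2\sigma^2.
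\]
For $t\ge\tau$, it follows that~\eqref{eq:G} holds with $H_t\triangleq2a_t+2b_t+\nu$ in place of $G_t$. The proofs of~\eqref{A}, \eqref{C}, \eqref{eq:slide}, and the first inequality in~\eqref{eq:U} used $G_t$ only through~\eqref{eq:G}. These inequalities therefore hold with $H_t$ as well. Note that $H_t^2\le9(a_t^2+b_t^2+\nu^2)$.

\textbf{Step 3: Repeating the summation.} Let $W_t=a_t^2+U_t$ and $t\ge\tau$. Add the new versions of~\eqref{A} and~\eqref{eq:slide} to $\alpha\beta W_t\le\alpha\beta a_t^2+2\alpha^2\tau H_t^2$, and apply~\eqref{D}:
\begin{align*}
W_{t+1}-\rho W_t
&\le-\alpha\beta a_t^2+\alpha a_t(\alpha G_t+4b_t)+9\alpha^2\tau H_t^2\\
&\le\frac{\alpha}{2\beta}(\alpha G_t+4b_t)^2+81\alpha^2\tau(b_t^2+\nu^2)\\
&\le O\Big(\frac{\alpha^3\delta^2\Gamma_t^2}{\beta}+\frac{\alpha^2\tau\sigma^2}{M}\Big)
\ \le\ O(\alpha\beta)\,(q^td_0^2+\mathcal E).
\end{align*}
The second line uses Young's inequality and $81\alpha\tau\le\beta/2$. The third uses Step 1 and $\alpha\tau\le1/\beta$, followed by $\alpha\delta\le\beta$ and $\rho\le q$.

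We have $W_\tau\le a_\tau^2+\alpha\tau G_\tau^2=O(d_0^2+\sigma^2)$, and $\sum_{t=0}^{T-1}\rho^{T-1-t}q^t\le q^T/(q-\rho)=2q^T/(\alpha\beta)$. Unrolling from time $\tau$ thus gives
\[
W_T\le O(d_0^2+\sigma^2)\,q^{T-\tau}+O(\mathcal E).
\]
Finally, $a_T^2\le W_T+9\alpha\tau(a_T^2+b_T^2+\nu^2)$ and $9\alpha\tau\le1/2$, so
\[
a_T^2\le2W_T+b_T^2+18\alpha\tau\nu^2.
\]
Here $\alpha\tau\nu^2=O(\mathcal E)$, and $b_T^2=O(q^Td_0^2+\mathcal E)$ by~\eqref{eq:b}. The theorem follows from $\E[\tilde d_T^2]=a_T^2$ and $\E[d_T^2]\le2a_T^2+2b_T^2$.
\end{proof}

\end{document}
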